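# Polynomial Root Radius Optimization with Random Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The largest modulus among the roots of a polynomial is called its root radius. We study its global minimum over the real or complex monic polynomials of degree $n$ that satisfy $k$ random affine constraints, drawn from the Gaussian distribution associated with the Bombieri norm. We show that the threshold in $k$ for the existence of a stable feasible polynomial has order exactly $\sqrt{\log n}$. When $k/n$ tends to a limit in $(0,1)$, the minimum converges in probability to a constant greater than one, given by an extremal problem of potential theory. In that regime, with high probability, every minimizer has at least $k-o(n)$ inactive roots. For feedback control, we prove that a plant of order $n$ whose numerator and denominator are Gaussian for the same norm has, with high probability, no stabilizing controller of order less than $n-O(\log n)$.

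**Keywords** polynomial optimization · random polynomials · phase transition · fixed-order stabilization

**Mathematics Subject Classification** 93D15, 90C26, 30C15, 60D05

## 1 Introduction

Let $\rho(p)$ denote the root radius of a polynomial $p$, the radius of the smallest disk about the origin that contains its roots. A discrete-time linear system is stable when its characteristic polynomial has $\rho(p)<1$. In many design problems this polynomial is monic of degree $n$ and depends affinely on $n-k$ parameters, so that its coefficients obey $k$ affine constraints. The designer wants to know how small $\rho$ can be made, and above all how many parameters are needed to bring it below one.

A good deal is known about the shape of the minimizers. Blondel, Gürbüzbalaban, Megretski and Overton [3] solved the case $k=1$ explicitly. Eaton, Grundel, Gürbüzbalaban and Overton [7] proved that for every $k$ some minimizer has at most $k-1$ *inactive* roots, meaning roots of modulus less than the optimal value. Debus, Riener and Schabert [5] showed that a nonempty slice of the polynomials with roots in a closed half-plane contains one with $O(k)$ distinct roots. In the worst case, deciding whether an affine family has a stable member is NP-hard [14]; see also [1, 13]. These results do not tell us the optimal value of a typical instance with several constraints. We address that question in a standard probabilistic model for polynomial equations [8, 17].

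Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Give the space $\mathcal P_n(\mathbb F)$ of polynomials $p=\sum_{j=0}^n a_jz^j$ the Bombieri norm
$$\|p\|^2=\sum_{j=0}^n\binom nj^{-1}|a_j|^2 .$$
Its standard Gaussian elements are the *Kostlan polynomials*. Up to scale, this is the only Hilbert norm on $\mathcal P_n(\mathbb C)$ preserved by the *rotations* of the Riemann sphere,
$$p(z)\mapsto(\bar\gamma-\bar\delta z)^n\,p\Big(\frac{\gamma z+\delta}{\bar\gamma-\bar\delta z}\Big),\qquad|\gamma|^2+|\delta|^2=1 .$$
The Cayley transform is a real rotation, so the model treats discrete and continuous time alike. For $1\le k\le n$, define $G:\mathcal P_n(\mathbb F)\to\mathbb F^k$ by
$$(Gp)_l=\sum_{j=0}^n g_{lj}\binom nj^{-1/2}a_j,$$
where the $g_{lj}$ are independent standard Gaussians in $\mathbb F$. Our problem is
$$\rho_*=\min\{\rho(p):\ p\in\mathcal P_n(\mathbb F),\ a_n=1,\ Gp=0\}.\tag{1}$$
Equivalently, we minimize over the monic members of the span of $n-k+1$ independent Kostlan polynomials. We obtain three results, each for both fields.

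First, there are constants $c_0,C_0>0$ such that, with high probability, $\rho_*<1$ if $k\le c_0\sqrt{\log n}$ and $\rho_*>1$ if $k\ge C_0\sqrt{\log n}$. A Kostlan polynomial has about $n/2$ unstable roots, so one might expect about $n/2$ parameters to suffice. In fact $n-C_0\sqrt{\log n}$ parameters are too few.

Second, if $k/n\to\kappa\in(0,1)$, then $\rho_*$ converges in probability to a number $r_{\mathbb F}(\kappa)>1$, which we characterize. With high probability, every minimizer has at least $k-o(n)$ inactive roots, so the bound of [7] is asymptotically attained by typical instances. One can also come arbitrarily close to the global minimum by solving a single linear system on a subspace that does not depend on $G$.

Third, let the numerator and denominator of a plant of order $n$ be independent Kostlan polynomials. With high probability, every stabilizing controller has order at least $n-C\log n$. Thus pole placement, which uses order $n-1$, is optimal up to an additive logarithmic term.

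To illustrate the range of behavior, take $\mathbb F=\mathbb C$. For $k=1$ there is a minimizer $(z-\gamma)^n$ by [3]. Here $\gamma$ is the smallest root of a Kostlan polynomial, whose typical modulus is of order $n^{-1/2}$. Already for $k=\lceil\log n\rceil$, the optimal value tends to one from above. For $k=\lfloor n/2\rfloor$ it tends to a constant in $(1,2]$.

Whether a random subspace meets a cone is the subject of Gordon's escape theorem [10] and, for convex cones, of the sharp theory in [2]. The stable cone is not convex, and our main task is to measure its size. We show that it lies very close to polynomially many subspaces of small dimension. The potential theory in the second result resembles that used for rare configurations of the zeros of a single random function [9, 15, 20], where an energy is minimized. Our problem instead concerns the area of a contact set. In control, it is known that order $n-1$ is needed for some plants [18], and generic stabilizability in the algebraic sense is studied in [4]. Neither result estimates the proportion of plants that require a high order.

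Section 2 treats the case of very few constraints. Section 3 develops the approximation of the stable cone and the necessary potential theory. Section 4 proves the two theorems on (1), Section 5 turns to random plants, and Section 6 lists what remains open. Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and "with high probability" means with probability tending to one.

## 2 The Simplest Case

When $k$ is very small, a stable feasible polynomial can be found by testing blocks of consecutive coefficients.

**Proposition 2.1** *There is $c_0>0$ such that $\mathbb P(\rho_*<1)\ge1-1/n$ whenever $k\le c_0\sqrt{\log n}$.*

*Proof* By the Cayley transform, it is enough to find $p\in\ker G$ with $n$ roots in the open left half-plane. Let $n/4\le m<m+k\le3n/4$. Almost surely $\ker G$ meets $\operatorname{span}\{z^m,\dots,z^{m+k}\}$ in a line. This line is spanned by $z^mh(z)$, where
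$$h_j=u_j\binom n{m+j}^{1/2}\binom nm^{-1/2},\qquad j=0,\dots,k,$$
and $u$ is uniform on the unit sphere of $\mathbb F^{k+1}$. The factors multiplying $u_j$ lie in $[2^{-k},2^k]$.

For $\operatorname{Re}z\ge0$ we have $|1+z|\ge\max(1,|z|)$. Hence a member of $\mathcal P_k$ whose coefficients are at $\ell^1$ distance less than one from those of $(1+z)^k$ has $k$ roots in the open left half-plane. A multiple of $h$ has this property whenever $u$ lies in a certain spherical cap of radius $16^{-k}$. This happens with probability at least $e^{-Ck^2}$.

There are at least $n/(5k)$ disjoint blocks, and they are independent. If $c_0$ is small, one of them succeeds with probability at least $1-\exp(-\sqrt n/(5k))\ge1-1/n$. For that block, consider the map
$$\mathcal P_k(\mathbb F)\to\mathbb F^k,\qquad h\mapsto G\big((z+\varepsilon)^m(1+\varepsilon z)^{n-m-k}h\big).$$
It is onto at $\varepsilon=0$, so its kernel depends continuously on small $\varepsilon$. Taking $\varepsilon>0$ small gives the required polynomial. ∎

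## 3 Stable Polynomials on the Sphere

### 3.1 Preliminary results

Identify the Riemann sphere with the unit sphere $\mathbb S\subset\mathbb R^3$, with $\infty$ at the north pole $e_3$. The closed unit disk becomes the southern hemisphere $x_3\le0$. Let $\sigma$ be normalized area and $\chi$ the Euclidean distance, so that $\chi(x,y)^2=2(1-x\cdot y)$.

A nonzero $p\in\mathcal P_n(\mathbb C)$ has $n$ roots $y_1,\dots,y_n\in\mathbb S$, counting roots at $\infty$. If $x\in\mathbb S$ corresponds to $z$, put
$$[p](x)=|p(z)|(1+|z|^2)^{-n/2}.$$
Rotating $p$ rotates the function $[p]$, and $[pq]=[p][q]$ when the degree bounds are added. We use the standard relations
$$\|p\|^2=(n+1)\int[p]^2\,d\sigma,\qquad\max[p]\le\|p\|,\qquad[p](x)^2=\mathrm{const}\prod_{i=1}^n(1-x\cdot y_i),\tag{2}$$
and Bernstein's inequality in the form
$$|[p](x)-[p](x')|\le n\,\chi(x,x')\max[p].\tag{3}$$
The last formula in (2) extends $\log[p]^2$ to a *concave* function on the solid ball. This is the source of our estimates for stable polynomials.

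For a fixed subspace $V\subset\mathcal P_n(\mathbb F)$ of dimension $m$ over $\mathbb F$, the restriction $G|_V$ is a standard Gaussian $k\times m$ matrix. Put $s(V)=\min\{\|Gv\|:v\in V,\ \|v\|=1\}$. The following routine estimates are justified in the Appendix.

**Lemma 3.1 (Gaussian matrices)**

(a) *For $t>0$, $\mathbb P\big(\|G|_V\|>C(\sqrt k+\sqrt m+t)\big)\le2e^{-t^2}$.*

(b) *If $m\le k$, then $\mathbb P(s(V)<n^{-2})\le n^{-1/2}$.*

(c) *If $m\le k/2$ and $0<\delta\le1\le L$, then $\mathbb P(s(V)\le\delta,\ \|G|_V\|\le L)\le(12L\delta)^{k/2}$.*

### 3.2 Approximation by subspaces of small dimension

In the next two lemmas, $p\in\mathcal P_n(\mathbb C)$ has all its roots on the great circle $E=\mathbb R\cup\{\infty\}$, and $\max[p]=1$. For $t\ge1$ put
$$\Sigma_t=\{x\in\mathbb S:[p](x)^2\ge e^{-t}\}.$$
Let $\hat x$ be the projection of $x$ onto the plane of $E$. By (2), $\log[p](x)^2=\Phi(\hat x)$, where $\Phi$ is concave on the flat disk bounded by $E$ and has maximum zero.

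**Lemma 3.2 (Tails)** $\displaystyle\int_{\mathbb S\setminus\Sigma_t}[p]^2\,d\sigma\le Ce^{-t/2}\int_{\mathbb S}[p]^2\,d\sigma$.

*Proof* The sets $S_t=\{\Phi\ge-t\}$ are convex. By concavity, $S_1$ contains a copy of $S_t$ scaled by $1/t$, so their areas satisfy $|S_1|\ge t^{-2}|S_t|$. The projection of $\sigma$ has density proportional to $\omega^{-1/2}$, where $\omega(u)=1-|u|^2$.

Let $M=\max_{S_t}\omega$. Since $\omega$ is concave, $\{u\in S_t:\omega\ge\theta M\}$ contains a copy of $S_t$ scaled by $1-\theta$, for $0<\theta<1$. Thus $|\{u\in S_t:\omega<\theta M\}|\le2\theta|S_t|$, and
$$\int_{S_t}\omega^{-1/2}\le3M^{-1/2}|S_t|\le3t^2\int_{S_1}\omega^{-1/2}.$$
So $\sigma(\Sigma_t)\le3t^2\sigma(\Sigma_1)$. The left side in the lemma is therefore at most $3\sigma(\Sigma_1)\sum_{i\ge0}e^{-t-i}(t+i+1)^2$, while $\int[p]^2d\sigma\ge e^{-1}\sigma(\Sigma_1)$. ∎

Now let $x'\ne x''$ lie in the same closed hemisphere bounded by $E$. There is a circle through them that is orthogonal to $E$. A real rotation takes it to $\{|z|=r\}$ with $0<r\le1$, and we use the coordinate $w=z/r$. The two points become points $w',w''$ of one closed unit semicircle with endpoints $\pm1$. Put
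$$\lambda=|w'-w''|,\qquad D(x',x'')=\{|w-w'|\le\lambda/20\}.$$
These choices depend only on $x'$ and $x''$. Since $\chi(x',x'')\le2r\lambda$, the set $D(x',x'')$ contains the cap of radius $c\,\chi(x',x'')$ about $x'$.

**Lemma 3.3 (Local form)** *Suppose that $x',x''\in\Sigma_t$. In the coordinate just described,*
$$|p-P(w)\,w^me^{\Lambda(w)}|\le e^{-t}|p|\quad\text{on }D(x',x''),$$
*where $P$ is a polynomial of degree at most $Ct$, $m\in\{0,\dots,n\}$, and $\Lambda=\sum_{i=-3}^3\Lambda_iw^i$ with $|\Lambda_i|\le Cn\,\chi(x',x'')^{-3}$.*

*Proof* Put $\tau_i'=1-x'\cdot y_i$, $\tau_i''=1-x''\cdot y_i$ and $d_i=(\tau_i'-\tau_i'')/(\tau_i'+\tau_i'')$. Then
$$\sum_id_i^2\le-\sum_i\log(1-d_i^2)=2\Phi\Big(\frac{\hat x'+\hat x''}2\Big)-\Phi(\hat x')-\Phi(\hat x'')\le2t.$$
Up to a constant, the rotated polynomial is a product of $n$ factors, each of the form $w(1-\alpha_i/w)$ or $1-\alpha_iw$ with $\alpha_i\in[-1,1]$. On $|w|=1$ either factor has modulus $|w-\alpha_i|$. Since $w'$ and $w''$ lie on the same semicircle, $|\operatorname{Re}w'-\operatorname{Re}w''|\ge\lambda^2/2$. Therefore
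$$|d_i|=\frac{2|\alpha_i|\,|\operatorname{Re}w'-\operatorname{Re}w''|}{|w'-\alpha_i|^2+|w''-\alpha_i|^2}\ge\frac{|\alpha_i|\lambda^2}{2(|w'-\alpha_i|+\lambda)^2},$$
and
$$\sum_i\frac{\alpha_i^2\lambda^4}{(|w'-\alpha_i|+\lambda)^4}\le8t.\tag{4}$$

If $|w'-\alpha_i|\le\lambda/4$, then $|\alpha_i|\ge1/2$ and the corresponding term of (4) exceeds $1/10$. There are at most $80t$ such factors, and we put them into $P$.

For every other index, divide $1-\alpha_iw^{\pm1}$ by its value at $w'$, and write the quotient as $1-\xi_i(w)$. On the disk $|w-w'|\le\lambda/10$ we have $|w|\ge4/5$, so
$$|\xi_i(w)|\le\frac{|\alpha_i|\lambda}{8|w'-\alpha_i|}\le\frac12.$$
For these indices $|w'-\alpha_i|+\lambda\le5|w'-\alpha_i|$, so (4) gives $\sum|\xi_i|^4\le2t$. Hence
$$\prod(1-\xi_i)=e^{\Lambda+h},\qquad\Lambda=-\sum\big(\xi_i+\xi_i^2/2+\xi_i^3/3\big),$$
where $h$ is holomorphic and $|h|\le2t$ on this disk. The function $\Lambda$ has the stated form, with coefficients at most $Cn\lambda^{-3}$.

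On the disk of half the radius, the Taylor polynomial of $e^h$ of degree $\lceil8t\rceil$ has relative error at most $e^{4t}2^{-8t}\le e^{-t}$. Absorb it and all constants into $P$. ∎

**Proposition 3.4 (Thinness of the stable cone)** *There is an absolute constant $C_1$ with the following property. For $n\ge2$ and $T\ge1$ there is a family of at most $(ne^T)^{C_1}$ subspaces of $\mathcal P_n(\mathbb F)$, each of dimension at most $C_1T$, such that every $p\in\mathcal P_n(\mathbb F)$ with $n$ roots in the closed unit disk is within $e^{-T}\|p\|$ of one of them.*

*Proof* Taking coefficientwise real parts at most doubles dimensions, so we may assume $\mathbb F=\mathbb C$. Rotate the unit disk to the lower half-plane and write $p=p_1+ip_2$ with real $p_1,p_2$. Both have norm at most $\|p\|$. By the Hermite–Biehler theorem, each is zero or has all its roots on $E$. Taking sums of two subspaces, we may therefore assume that $p$ has all its roots on $E$ and that $\max[p]=1$.

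Let $t\ge1$. In one closed hemisphere bounded by $E$, fix a $\gamma$-net with $O(\gamma^{-2})$ points, where $\gamma=e^{-t}/(Cn)$ and $C$ is large. Let $X$ consist of the net points in $\Sigma_{t+1}$. By (3), every point of $\Sigma_t$ in this hemisphere is within $\gamma$ of $X$, and the diameter $\ell$ of $X$ is at least $1/(5n)$.

Every $x'\in X$ has a partner $x''\in X$ at distance at least $\ell/2$, so $D(x',x'')$ contains a cap of radius $c\ell$ about $x'$. A maximal $(c\ell/2)$-separated subset of $X$ has bounded size, and $\gamma\le c\ell/2$. Treating the other hemisphere in the same way, we cover $\Sigma_t$ by a bounded number of sets $D(x',x'')$. Order them, and make them disjoint by removing the earlier ones from each.

Apply Lemma 3.3 on each piece, with $t+1$ in place of $t$. Round the real and imaginary parts of the coefficients of $\Lambda$ to multiples of $e^{-t}$. The relative error remains $O(e^{-t})$. The net points, the integers $m$ and the rounded functions $\Lambda$ have at most $(ne^t)^C$ possible values in all.

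Consider the Hilbert space of measurable functions with the integral norm in (2). It contains $\mathcal P_n(\mathbb C)$, and rotations act on it isometrically. Once the discrete data are fixed, the piecewise approximants, extended by zero, range over a subspace of dimension at most $Ct$, because only the polynomials $P$ vary. By Lemma 3.2, $p$ is within $Ce^{-t/4}\|p\|$ of this subspace. Projecting the subspace orthogonally into $\mathcal P_n(\mathbb C)$ does not increase that distance. Finally, take $t$ to be a large constant multiple of $T$. ∎

### 3.3 Results for logarithmic potentials

For a finite positive measure $\nu$ on $\mathbb S$, let $U^\nu(x)=\int\log\chi(x,y)\,d\nu(y)$. For a probability measure, put
$$u_\nu=U^\nu-\max U^\nu,\qquad Z(\nu)=\{x:u_\nu(x)=0\}.$$
We call the compact set $Z(\nu)$ the *contact set*. Up to additive constants, the functions $u_\nu$ are exactly the quasi-subharmonic functions with $\Delta u+2\pi\sigma\ge0$, and $\Delta u_\nu=2\pi(\nu-\sigma)$. If $\nu_p$ is the normalized counting measure of the roots of $p\in\mathcal P_n(\mathbb C)$, then
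$$[p]=e^{nu_{\nu_p}}\max[p].\tag{5}$$

We use three known facts. The first is Hartogs' lemma together with the continuity of potentials off their supports, and the third is the domination principle; see [11, Chapters 8–10]. The second is the one-dimensional case of the main theorem of [6].

**(P1)** If $\nu_i\to\nu$ weakly and $x_i\to x$, then $\limsup u_{\nu_i}(x_i)\le u_\nu(x)$. If all the $\nu_i$ are supported in a closed set $K$, then $u_{\nu_i}\to u_\nu$ uniformly on compact sets disjoint from $K$.

**(P2)** The restrictions of $\nu$ and $\sigma$ to $Z(\nu)$ are equal.

**(P3)** If $\tau$ and $\tau'$ have the same positive mass, $U^\tau$ is bounded, and $U^{\tau'}\le U^\tau+\gamma$ holds $\tau$-almost everywhere for a constant $\gamma$, then it holds everywhere.

Call a probability measure *admissible* if $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and it is invariant under conjugation. For $0<\kappa<1$, define
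$$r_{\mathbb F}(\kappa)=\min\{r:\ \sigma(Z(\nu))\ge\kappa\text{ for some admissible }\nu\text{ supported in }|z|\le r\}.\tag{6}$$

**Lemma 3.5 (The extremal problem)**

(a) *The minimum in (6) is attained, it exceeds one, and*
$$\Big(\frac\kappa{1-\kappa}\Big)^{1/2}\le r_{\mathbb F}(\kappa)\le(1-\kappa)^{-1/2}\kappa^{-\kappa/(2-2\kappa)}.\tag{7}$$

(b) *If $r>r_{\mathbb F}(\kappa)$, some admissible measure supported in $|z|\le r$ has a contact set of area strictly greater than $\kappa$.*

*Proof* (a) Let $r_1$ and $r_2$ be the left and right sides of (7). The disk $|z|\le r_1$ has area $\kappa$, so the lower bound follows from (P2).

For the upper bound, let $\nu$ be the restriction of $\sigma$ to that disk, plus mass $1-\kappa$ spread uniformly on $|z|=r_2$. This is a spherical analogue of the measure in [9]. Up to a constant,
$$U^\nu=\int\log|z-\zeta|\,d\nu(\zeta)-\tfrac12\log(1+|z|^2).$$
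On $|z|\le r_1$ this expression equals $\kappa\log r_1+(1-\kappa)\log r_2+\frac12\log(1-\kappa)=0$. It decreases for $r_1<|z|<r_2$ and then increases to zero at $\infty$. So $Z(\nu)$ contains the disk.

By (P1), $\sigma(Z(\nu))$ is upper semicontinuous in $\nu$. Compactness now shows that the minimum is attained.

Suppose that $\nu$ is supported in the southern hemisphere. Then $\Phi(x)=\int\log(1-x\cdot y)\,d\nu(y)$ is concave on the ball and nondecreasing in $x_3$. It therefore attains its maximum on $Z(\nu)$ and on the convex hull of $Z(\nu)$. Its Laplacian is strictly negative in the open ball, so this hull has empty interior. Hence $\sigma(Z(\nu))=0$, which proves $r_{\mathbb F}(\kappa)>1$.

(b) Let $\nu$ attain (6), and put $Z=Z(\nu)$ and $B=\{|z|<r\}$. Take the regularized upper envelope of all quasi-subharmonic $u$ with $\Delta u+2\pi\sigma\ge0$, $u\le0$, and $u\le u_\nu$ off $B$. This envelope is $u_{\nu'}$ for an admissible $\nu'$. We have $u_\nu\le u_{\nu'}\le0$, and $u_{\nu'}=u_\nu$ for $|z|>r$. Thus $\nu'$ is supported in $|z|\le r$ and $Z(\nu')\supset Z$. By Poisson modification on small disks, $\nu'$ has no mass in the open set $B\setminus Z(\nu')$.

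Suppose that $\sigma(Z(\nu'))=\sigma(Z)$. Then (P2) gives $\nu'=\sigma|_Z\le\nu$ on $B$. So $u_{\nu'}-u_\nu$ is nonnegative and superharmonic on $B$. It vanishes on $Z\cap B$, which is nonempty by (P2), and hence on all of $B$. This forces $\nu=\sigma|_{Z\cap B}$, which is impossible because $\sigma(B)<1$. ∎

## 4 Optimizing the Root Radius

**Theorem 4.1 (Threshold for stabilizability)** *There are absolute constants $c_0,C_0>0$ such that the following hold for the random problem (1), with $\mathbb F=\mathbb R$ or $\mathbb C$.*

(a) *If $k\le c_0\sqrt{\log n}$, then $\rho_*<1$ with probability $1-O(1/n)$.*

(b) *If $k\ge C_0\sqrt{\log n}$, then $\rho_*>1$ with probability $1-O(1/n)$.*

*Proof* Part (a) is Proposition 2.1. Adding constraints cannot decrease $\rho_*$, so for (b) we may take $k=\lceil C_0\sqrt{\log n}\,\rceil$.

Let $\mathcal V$ and $\mathcal V'$ be the families of Proposition 3.4 for $T=k/(2C_1)$ and $T'=\log n$. Each has at most $n^{2C_1}$ members, and the members of $\mathcal V$ have dimension at most $k/2$. By Lemma 3.1(a), outside an event of probability $O(1/n)$,
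$$\|G\|\le C\sqrt n,\qquad\|G|_{V+V'}\|\le L:=C\sqrt{\log n}\quad\text{for all }V\in\mathcal V,\ V'\in\mathcal V'.\tag{8}$$

Suppose that (8) holds and $\rho_*\le1$. Scale a minimizer to obtain $p\in\ker G$ with $\|p\|=1$. Choose $v\in V\in\mathcal V$ and $v'\in V'\in\mathcal V'$ with $\|p-v\|\le e^{-T}$ and $\|p-v'\|\le1/n$. Then $\|v\|\ge1/2$ and
$$\|Gv\|\le\|G(v-v')\|+\|G(v'-p)\|\le2Le^{-T}+Cn^{-1/2}.$$
Since $T$ has order $\sqrt{\log n}$, this gives $s(V)\le e^{-T/2}$ for large $n$.

By Lemma 3.1(c), the probability that (8) holds and some $V\in\mathcal V$ has this property is at most
$$n^{2C_1}(12Le^{-T/2})^{k/2}\le n^{2C_1}\exp\big(-k^2/(16C_1)\big).$$
This is at most $1/n$ when $C_0$ is large. ∎

**Theorem 4.2 (Proportionally many constraints)** *Consider (1) with $\mathbb F=\mathbb R$ or $\mathbb C$ and $k/n\to\kappa\in(0,1)$. Let $\varepsilon>0$.*

(a) *The optimal value $\rho_*$ converges in probability to $r_{\mathbb F}(\kappa)$.*

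(b) *With high probability, every minimizer has at least $k-\varepsilon n$ inactive roots.*

(c) *There are subspaces $W_n\subset\mathcal P_n(\mathbb F)$ of dimension $k+1$, not depending on $G$, such that with high probability $W_n$ contains exactly one feasible monic polynomial, and its root radius is less than $r_{\mathbb F}(\kappa)+\varepsilon$.*

*Proof* Write $r_0=r_{\mathbb F}(\kappa)$. We first establish a necessary condition for feasibility.

*Claim.* Let $\mathcal M$ be a compact set of admissible measures, each with $\sigma(Z(\nu))<\kappa$. With high probability, no nonzero $p\in\ker G$ has $\nu_p\in\mathcal M$.

For $\nu\in\mathcal M$, choose an open set $O\supset Z(\nu)$ with $\sigma(O)<\kappa$. By (P1), there are $\eta>0$ and a neighborhood of $\nu$ whose members $\nu'$ satisfy $u_{\nu'}\le-\eta$ off $O$. By compactness it suffices to treat one such neighborhood.

We use a trace argument as in [12]. The quadratic form $(n+1)\int_O[p]^2d\sigma$ on $\mathcal P_n(\mathbb F)$ has eigenvalues in $[0,1]$ and trace $(n+1)\sigma(O)$. Let $V$ be spanned by its eigenvectors with eigenvalue at least $1-1/n$. Then $\dim V<k$ for large $n$. If $\|p\|=1$ and $\nu_p$ lies in the neighborhood, (2) and (5) give
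$$\operatorname{dist}(p,V)^2\le n(n+1)\int_{\mathbb S\setminus O}[p]^2\,d\sigma\le n(n+1)e^{-2\eta n}.$$
By Lemma 3.1, with high probability $\|Gv\|\ge n^{-2}\|v\|$ on $V$ and $\|G\|\le n$. Then $Gp\ne0$, and the claim follows.

Applying the claim to the admissible measures supported in a disk of radius less than $r_0$ gives the lower bound in (a).

We next prove (c), which supplies the upper bound. Fix $r_0<r<r_1<r_2=r_0+\varepsilon$. By Lemma 3.5(b), there is an admissible $\nu$ supported in $|z|\le r$ whose contact set $Z$ has area $\kappa'>\kappa$. By (P2), the measure $\nu_1=\nu-\sigma|_Z$ is positive. Put $m=\lfloor\kappa'n\rfloor$, and choose

- $q_n\in\mathcal P_n(\mathbb F)$ of norm one, with $n$ roots in $|z|\le r$ and $\nu_{q_n}\to\nu$;
- $f_n\in\mathcal P_{n-m}(\mathbb F)$ whose root counting measure, divided by $n$, tends to $\nu_1$.

Let $V_n=f_n\,\mathcal P_{k-1}(\mathbb F)$, regarded as a subspace of $\mathcal P_n(\mathbb F)$.

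Consider any unit vectors $w_n\in V_n$. Every subsequential limit of $\nu_{w_n}$ has the form $\nu'=\nu_1+\tau$, with $\tau$ positive of mass $\kappa'$. On $Z$ we have $u_{\nu'}\le0=u_\nu$. Cancel $U^{\nu_1}$, which is finite on $Z$, and apply (P3) to $\sigma|_Z$ and $\tau$. This gives $u_{\nu'}\le u_\nu$ everywhere. By (2), (5) and (P1), it follows that
$$\max_{|z|=r_1}|w/q_n|\le e^{o(n)}\|w\|,$$
uniformly in $w\in V_n$. The quotient $w/q_n$ is holomorphic for $|z|>r$ and vanishes at $\infty$ to order at least $m-k$. The Schwarz lemma therefore gives, for some $\eta>0$,
$$|w/q_n|\le e^{o(n)}(r_1/r_2)^{m-k}\|w\|\le e^{-\eta n}\|w\|\qquad(|z|\ge r_2).$$

By Lemma 3.1, with high probability the $k\times k$ system $Gw=-Gq_n$ has a unique solution $w\in V_n$, and $\|w\|\le n^3$. Then $q_n+w$ lies in $\ker G$, has degree $n$, and has no root with $|z|\ge r_2$. This proves (c) with $W_n=\mathbb Fq_n+V_n$, and completes (a).

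For (b), choose $\delta>0$ so that the annulus $r_0-\delta\le|z|\le r_0+\delta$ has area less than $\varepsilon/2$. Let $\mathcal M$ consist of the admissible measures supported in $|z|\le r_0+\delta$ with
$$\nu\{|z|<r_0-\delta\}\le\kappa-\varepsilon/2.$$
This set is compact, and by (P2) its members have $\sigma(Z(\nu))<\kappa$. By (a) and the claim, with high probability $|\rho_*-r_0|<\delta$ and every minimizer has more than $(\kappa-\varepsilon/2)n$ roots in $|z|<r_0-\delta$. These roots are inactive. ∎

**Remark 4.3 (Intermediate range)** The upper bound in (7) tends to one as $\kappa\to0$. By monotonicity in $k$, the two theorems show that $\rho_*\to1$ in probability whenever $C_0\sqrt{\log n}\le k=o(n)$.

**Remark 4.4 (Root abscissa)** Let $\alpha_*$ be the infimum, over the feasible set of (1), of the largest real part of a root. The real rotation $z\mapsto(rz-1)/(z+r)$ takes $\{|z|<r\}$ onto $\{\operatorname{Re}z<(r-1/r)/2\}$. Hence $\alpha_*$ has the same distribution as $(\rho_*-1/\rho_*)/2$. Theorems 4.1 and 4.2(a) thus also give the threshold and the limiting optimal value in continuous time.

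## 5 Random Plants in Feedback Control

A controller $Y/X$ of order $d$ stabilizes a plant $b/a$ of order $n$ when $aX+bY$ has degree $n+d$ and root radius less than one. Subtracting a multiple of $a$ from $b$ makes the plant strictly proper without changing the space $\{aX+bY:X,Y\in\mathcal P_d\}$. We are then in the setting of [7, Section 5], with $k=n-d-1$ constraints. If $a$ and $b$ are coprime, order $n-1$ always suffices.

These constraints are far from independent, so Theorem 4.1 does not apply. We give a separate argument, which also covers random perturbations of an arbitrary plant. Constants in this section may depend on the exponent $A$ below.

**Theorem 5.1 (Order of a stabilizing controller)** *Fix $A\ge0$. Let $a=a^0+g_1$ and $b=b^0+g_2$, where $a^0,b^0\in\mathcal P_n(\mathbb F)$ are fixed polynomials of norm at most $n^A$, and $g_1,g_2$ are independent Kostlan polynomials over $\mathbb F$. There is a constant $C_A$ such that, with probability $1-O(1/n)$, there are no $d\le n-C_A\log n$ and $X,Y\in\mathcal P_d(\mathbb C)$ for which $aX+bY$ has degree $n+d$ and root radius at most one.*

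We use $\alpha$ for the roots of $a$, which we call *poles*, and put
$$\omega_\alpha=|a'(\alpha)|(1+|\alpha|^2)^{1-n/2},\qquad\beta_\alpha=b(\alpha)(1+|\alpha|^2)^{-n/2}.$$
The following lemma is proved in the Appendix.

**Lemma 5.2 (Regularity of the plant)** *With probability $1-O(1/n)$, the polynomial $a$ has $n$ simple finite roots and the following properties.*

(a) *For every pole, $n^{-C}\le\omega_\alpha\le n^C$.*

(b) *For every $q\in\mathcal P_{n-1}(\mathbb C)$, $\max[q]\le n^C\max_\alpha[q](\alpha)$.*

(c) *Given $a$, the event $\mathcal B$ that $n^{-C}\le|\beta_\alpha|\le n^C$ for all poles has probability $1-O(1/n)$.*

(d) *Given $a$, let $U\subset\mathbb C^n$ be a fixed subspace of even dimension $s$, and let $\eta>0$. The probability that $\mathcal B$ holds and $|\sum_\alpha\xi_\alpha/\beta_\alpha|\le\eta\|\xi\|_\infty$ for all $\xi\in U$ is at most $(n^C\eta)^{s/2}$.*

The main step is to concentrate a stable polynomial, by adding a few stable roots, in a cap that is well separated from all its roots.

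**Lemma 5.3 (Localization)** *Let $a$ satisfy Lemma 5.2(b). There are constants $c,C_2>0$ with the following property. Let $\log n\le s\le n/2$, $j\ge C_2s$ and $N\le2n$, and let $p\in\mathcal P_{N-j}(\mathbb C)$ have all its roots in the southern hemisphere. Then there are a point $x_0\in\mathbb S$ of height $h=x_0\cdot e_3\ge\sqrt{j/(4n)}$ and a linear polynomial $\ell$ with its root in the southern hemisphere such that $R=p\ell^j$ satisfies*
$$[Rq](x)\le e^{-cj}\max_\alpha[Rq](\alpha)\qquad\text{whenever }\chi(x,x_0)\ge h/4,$$
*for every nonzero $q\in\mathcal P_{s-1}(\mathbb C)$. In particular, the maximum on the right is positive.*

*Proof* *Choice of the point.* Let $\Phi(x)=\sum\log(1-x\cdot y_i)$, summed over the roots of $p$. It is concave on the ball and nondecreasing in $x_3$. Let $x_0$ maximize $\Phi(x)+j\log x_3$ over the upper half of the ball. Then $x_0\in\mathbb S$, $h>0$, and
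$$\nabla\Phi(x_0)+je_3/h=\mu x_0$$
for some $\mu$. The third component shows that $\mu\ge j/h^2$.

Let $\ell$ have its root at the mirror image $y=x_0-2he_3$, and put $\Psi(x)=\Phi(x)+j\log(1-x\cdot y)$. Since $1-x_0\cdot y=2h^2$, we obtain $\nabla\Psi(x_0)=\mu'x_0$ with $\mu'=\mu-j/(2h^2)\ge j/(2h^2)$. Normalize $[R](x_0)=1$, and write $[R]^2=e^{-t}$ on $\mathbb S$. Concavity gives
$$t(x)=\Psi(x_0)-\Psi(x)\ge j\,\chi(x,x_0)^2/(4h^2).\tag{9}$$
The inequality $x_0\cdot\nabla\Psi(x_0)\ge0$ gives
$$\sum_{y_i\text{ root of }R}(1-x_0\cdot y_i)^{-1}\le N.\tag{10}$$
In particular $j/(2h^2)\le2n$, which is the stated bound on $h$.

*Decay away from the point.* We need a Remez-type estimate. If a connected set $\Gamma\subset\mathbb S$ contains $x_0$ and a point at distance at least $\delta$ from it, then
$$[q](x)\le\big(C(1+\chi(x,x_0)/\delta)\big)^s\max_\Gamma[q].\tag{11}$$
Indeed, $[q]$ is a constant times the product of the distances to its roots. For each $\tau\in[0,\delta]$, some point of $\Gamma$ is at distance $\tau$ from $x_0$. Its distance to a root $y'$ is at least $|\tau-\chi(y',x_0)|$. The geometric mean of this quantity over $\tau$ is at least $c(\delta+\chi(y',x_0))$, and (11) follows from the triangle inequality.

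Let $M=\max[Rq]$, and take $x\ne x_0$ with $[R](x)>0$. Let $x^*$ be $x$ if $x_3\ge0$, and its mirror image otherwise. Put
$$\vartheta=\chi(x^*,x_0)/\chi(x,x_0)\in(0,1],\qquad t^*=t(x^*).$$
Every root of $p$ is at least as close to $x$ as to $x^*$, and $\chi(x,y)/\chi(x^*,y)=\vartheta$. Hence $[R](x)\le\vartheta^je^{-t^*/2}$.

Take the initial fraction $\theta=s/(s+t^*)$ of the chord from $x_0$ to $x^*$, and lift it vertically to a curve $\Gamma$ in the northern hemisphere. Concavity and monotonicity of $\Psi$ give $t\le s$ on $\Gamma$. The lift of the whole chord is an arc of a vertical semicircle. By concavity of the sine on $[0,\pi]$, $\Gamma$ occupies at least the fraction $\theta/2$ of that arc. So its endpoint is at distance at least $\theta\chi(x^*,x_0)/\pi$ from $x_0$. Now (11) gives
$$[Rq](x)\le\vartheta^{j-s}e^{-t^*/2}\big(C(1+t^*/s)\big)^sM\le\vartheta^{j-s}e^{-t^*/4+Cs}M.\tag{12}$$
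If $\chi(x,x_0)\ge h/4$, then either $\vartheta\le1/2$, or $t^*\ge j/256$ by (9). In both cases
$$[Rq](x)\le e^{-cj+Cs}M.\tag{13}$$

*Passage to the poles.* It remains to find a pole with $[Rq](\alpha)\ge e^{-Cs}M$. Let $M$ be attained at $x_1$. If $C_2$ is large, (13) gives $\chi(x_1,x_0)<h/4$, and then (12) gives $t(x_1)\le Cs$.

Rotate $x_1$ to $z=0$. Put $\varrho=\sqrt{s/n}$ and $M_0=\max_{|z|\le\varrho}|q|$, and let $\tilde q$ be $q$ regarded as an element of $\mathcal P_{n-1}$. With $\tau=\chi(x,x_1)/(2\varrho)$, the maximum principle gives
$$[\tilde q](x)\le[q](x)\,e^{-s\tau^2/4}\le M_0\max(1,\tau)^se^{-s\tau^2/4}.$$
Also $\max[\tilde q]\ge M_0e^{-s/2}$. By Lemma 5.2(b) and $s\ge\log n$, some pole has $[\tilde q](\alpha)\ge M_0e^{-Cs}$. This pole must satisfy
$$\chi(\alpha,x_1)\le C\varrho,\qquad[q](\alpha)\ge e^{-Cs}[q](x_1).$$

For large $C_2$ we have $C\varrho\le h/4$. Within distance $h/2$ of $x_0$, the distance to each root of $R$ is at least half its value at $x_0$. By (10), the second derivative of $t$ along great circles is therefore at most $Cn$ in that cap. Let $\alpha'$ be the reflection of $\alpha$ through $x_1$ along a great circle. Since $t\ge0$,
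$$t(\alpha)\le t(\alpha)+t(\alpha')\le2t(x_1)+Cn\varrho^2\le Cs.$$
Thus $[Rq](\alpha)\ge e^{-Cs}[q](x_1)\ge e^{-Cs}M$. The constants here do not depend on $C_2$, so (13) proves the lemma when $C_2$ is large. ∎

*Proof of Theorem 5.1* Fix $a$ as in Lemma 5.2. We will choose $\delta\in(0,1/2)$, an even integer $s\ge\log n$, and an integer $j\ge C_2s$ with $e^{-cj}\le\delta$. Multiplying $X$ and $Y$ by $z$ raises the order by one and preserves the root radius. It is therefore enough to exclude $d=n-1-j-s$.

Suppose that $\mathcal B$ holds and that $p=aX+bY$ has $n+d$ roots in the closed unit disk. Let $x_0$, $h$ and $R=p\ell^j$ be given by Lemma 5.3, with $N=2n-1-s$. For $q\in\mathcal P_{s-1}(\mathbb C)$, the polynomial $Y\ell^jq$ has degree at most $n-2$, so the residues of $Y\ell^jq/a$ sum to zero. This is a form of the link between stabilization and partial realization [16]. Since $Y(\alpha)=p(\alpha)/b(\alpha)$, it reads
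$$\sum_\alpha\frac{\xi_\alpha(q)}{\beta_\alpha}=0,\qquad\xi_\alpha(q)=\frac{R(\alpha)q(\alpha)}{a'(\alpha)(1+|\alpha|^2)^{n/2}}.\tag{14}$$
Note that $|\xi_\alpha(q)|=[Rq](\alpha)/\omega_\alpha$.

We now replace $R$ by a member of a fixed finite list. Choose a cap $D$ that contains the cap of radius $h/4$ about $x_0$ and has radius at most $h/3$. We can take its center in a fixed $(1/n)$-net, within $1/n$ of $x_0$, and its radius in $n^{-1}\mathbb Z$. After the center is rotated to zero, $D=\{|z|\le r\}$ and $R$ has no root in $|z|<2r$. Hence
$$\log\frac{R(z)}{R(0)}=\sum_{i\ge1}c_i(z/r)^i,\qquad|c_i|\le2n\,2^{-i}.$$
Truncate this series after $O(\log(n/\delta))$ terms, and round each coefficient to $O(\log(n/\delta))$ bits. This gives a deterministic list of at most $\exp(C\log^2(n/\delta))$ pairs $(D,\tilde R)$. For one of them, a constant multiple of $\tilde R$ approximates $R$ on $D$ with relative error at most $\delta$.

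For each pair, define $\tilde\xi(q)$ by replacing $R$ with $1_D\tilde R$ in (14), and let $U=\{\tilde\xi(q):q\in\mathcal P_{s-1}(\mathbb C)\}$. This subspace does not depend on $b$. For the pair that approximates $R$, Lemmas 5.2(a) and 5.3 give, after scaling,
$$\|\xi(q)-\tilde\xi(q)\|_\infty\le n^C\delta\,\|\xi(q)\|_\infty,$$
and $\xi(q)\ne0$ for $q\ne0$. If $n^C\delta\le1/2$, then $\dim U=s$. Moreover, (14) and $\mathcal B$ imply
$$\Big|\sum_\alpha\tilde\xi_\alpha/\beta_\alpha\Big|\le n^C\delta\,\|\tilde\xi\|_\infty\qquad\text{for all }\tilde\xi\in U.$$

By Lemma 5.2(d), the probability that this happens for some pair is at most
$$\exp\big(C\log^2(n/\delta)\big)\,(n^C\delta)^{s/2},$$
where $C$ does not depend on $\delta$, $s$ or $j$. Take $\delta=n^{-C-1}$. Then take $s$ to be a large multiple of $\log n$, so that the bound is at most $1/n$. Finally, choose $j=O(\log n)$ with $j\ge C_2s$ and $e^{-cj}\le\delta$. ∎

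## 6 Concluding Remarks

In the rotation-invariant Gaussian model, stabilization needs almost as many parameters as assigning every root. This holds for unstructured affine constraints and for those arising from a random plant. The conclusions depend on the model. We make no claim about constraints with identically distributed entries in the monomial basis, or about plants with special physical structure.

Three quantitative questions remain. We have not determined the leading constant of the threshold in Theorem 4.1. We have not solved the extremal problem (6) in closed form, although (7) and $r_{\mathbb F}(\kappa)>1$ locate its value within a constant factor. Finally, the least stabilizing order of a random plant lies between $n-C\log n$ and $n-1$ with high probability. Theorem 4.1 suggests that its distance from $n$ has order $\sqrt{\log n}$, but we have not proved this.

## Appendix

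### A.1 Proof of Lemma 3.1

Part (a) is the usual norm bound [19, Theorem 4.4.5], applied to real and imaginary parts.

For (b), the distance from a column to the span of the others is stochastically at least the modulus of a standard Gaussian. It is therefore less than $\eta$ with probability at most $\eta$. Moreover, $s(V)$ is at least $m^{-1/2}$ times the smallest of these distances. Take $\eta=n^{-3/2}$.

For (c), let $\beta=\dim_{\mathbb R}\mathbb F$. The unit sphere of $V$ has a $(\delta/L)$-net with at most $(3L/\delta)^{\beta m}$ points. On the event in question, some net point has $\|Gv\|\le2\delta$. For each point this has probability at most $(2\delta)^{\beta k}$. The total is at most $(12L\delta)^{\beta k/2}$. This proves the claim when $12L\delta\le1$, and otherwise it is trivial. ∎

### A.2 Proof of Lemma 5.2

Almost surely $a$ has degree $n$, and each of $\|a\|,\|b\|$ is at most $n^C$ with probability $1-O(1/n)$.

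(a) We have $\omega_\alpha=\lim_{x\to\alpha}2[a](x)/\chi(x,\alpha)$. So $\omega_\alpha$ is invariant under rotation, and (3) gives the upper bound.

For the lower bound, let $\eta\le1/n$ and fix an $\eta$-net of $\mathbb S$ with $O(\eta^{-2})$ points. Suppose that $\|a\|\le n^C$ and $\omega_\alpha\le\eta$, and rotate a net point near $\alpha$ to zero. Since $|a''|\le n^C$ on $|z|\le1/n$, we obtain
$$|a(0)|\le n^C\eta^2,\qquad|a'(0)|\le n^C\eta.\tag{15}$$
Apart from their means, $a(0)$ and $a'(0)/\sqrt n$ are linear functionals of the Gaussian coefficients, given by orthonormal vectors $v,v'\in\mathbb C^{n+1}$. If $\mathbb F=\mathbb C$, they are independent.

If $\mathbb F=\mathbb R$, multiply $v$ by a phase so that $\|\operatorname{Re}v\|^2\ge1/2$, and let $e=\operatorname{Re}v/\|\operatorname{Re}v\|$. Bessel's inequality gives $|\langle e,v'\rangle|^2\le1/2$. Conditionally on the real part of the first functional, the real or the imaginary part of the second therefore has variance at least $1/4$.

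In both cases (15) has probability at most $n^C\eta^3$. Sum over the net and take $\eta$ to be a sufficiently large negative power of $n$.

(b) The Lagrange polynomials $L_\alpha=a(z)/(a'(\alpha)(z-\alpha))\in\mathcal P_{n-1}$ satisfy
$$\frac{[L_\alpha](x)}{[L_\alpha](\alpha)}=\frac{2[a](x)}{\omega_\alpha\,\chi(x,\alpha)}\le n^C.$$
Now use $q=\sum_\alpha q(\alpha)L_\alpha$.

(c) We have $|\beta_\alpha|\le\|b\|$. Given $a$, the real or the imaginary part of each $\beta_\alpha$ has variance at least $1/2$. A union bound finishes the proof.

(d) Group the poles into classes, namely singletons if $\mathbb F=\mathbb C$ and sets $\{\alpha,\bar\alpha\}$ if $\mathbb F=\mathbb R$. The polynomials $L_\alpha(z)(1+\bar\alpha z)(1+|\alpha|^2)^{n/2-1}$ have norm at most $n^C$. They define a right inverse, of norm at most $n^C$, for the map $b\mapsto(\beta_\alpha)$. In the real case this inverse takes conjugation-symmetric data to real polynomials.

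Hence, in real coordinates with one representative per class, the covariance of $(\beta_\alpha)$ is at least $n^{-C}I$. The same holds for its Schur complements. Given all the other classes, $\beta_\alpha$ thus has density at most $n^C$, on $\mathbb R$ for a real pole of a real plant and on $\mathbb C$ otherwise. On the range $n^{-C}\le|\beta_\alpha|\le n^C$, the variable $\zeta=1/\beta_\alpha$ also has density at most $n^C$, with a larger $C$.

Choose $\xi^{(1)},\dots,\xi^{(s/2)}\in U$ and poles $\alpha_1,\dots,\alpha_{s/2}$ successively so that $\|\xi^{(i)}\|_\infty=|\xi^{(i)}_{\alpha_i}|=1$ and $\xi^{(i)}$ vanishes on the classes of $\alpha_1,\dots,\alpha_{i-1}$. This is possible because each class imposes at most two linear conditions. Let $E_i$ be the event
$$\Big|\sum_\alpha\xi^{(i)}_\alpha/\beta_\alpha\Big|\le\eta,\qquad n^{-C}\le|\beta_{\alpha_i}|\le n^C.$$

Given all classes except that of $\alpha_i$, the sum is a real-affine function of $\zeta=1/\beta_{\alpha_i}$ whose linear part has norm at least one. So $E_i$ confines $\zeta$ to an interval or a strip of width $2\eta$, within $|\zeta|\le n^C$. Its conditional probability is therefore at most $n^C\eta$. The events $E_{i+1},\dots,E_{s/2}$ do not involve the class of $\alpha_i$. Conditioning successively for $i=1,\dots,s/2$ gives $\mathbb P(\bigcap_iE_i)\le(n^C\eta)^{s/2}$. ∎
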